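# Ghost Equilibria of the Wasserstein Minimax Framework for Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein Mixed Linear Regression (WMLR) fits a mixture of regressions through a game whose discriminator is regularized toward a fixed reference. We ask which mixtures such a discriminator can tell apart. For any number $k\ge2$ of components, any dimension $d\ge2$ and any sub-Gaussian design with a density, we prove that the strongly regularized objective has an even number of global minimizers for almost every true model. One of them is therefore a wrong mixture, which we call a ghost. For two symmetric components with Gaussian design, we find all minimizers at every noise level and determine which one gradient descent ascent selects from a random start in high dimension. There is a sharp threshold, between $42^\circ$ and $60^\circ$, for the angle between the reference and the true regressor. Above it, the algorithm recovers the truth from $O(d)$ samples. Below it, the algorithm converges to the ghost, so a well-aligned reference causes failure. One additional scalar statistic removes the ambiguity in this model.

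## 1 Introduction

Mixed Linear Regression (MLR) describes labeled data drawn from several subpopulations, each with its own linear model. Diamandis et al. (2021) proposed to learn it through an approximate dual of the Wasserstein distance. In their framework, WMLR, the Kantorovich potential is a log-likelihood ratio of two mixtures. The $c$-transform is replaced by a penalty that pulls both mixtures toward a reference $\tilde\gamma$. A large penalty makes the inner problem concave, so that Gradient Descent Ascent (GDA) finds a stationary point.

The Wasserstein distance vanishes only at the true model. We ask whether this property survives the introduction of the reference, and how good the reference must be for GDA to find the truth. The existing guarantee concerns two symmetric components $\pm\beta^*$. It assumes that $(\tilde\gamma^\top x)(\beta^{*\top}x)$ has constant sign, and it covers only stationary points with the same property. For Gaussian $x$, this forces all three vectors to be parallel. It is natural to expect that approximate alignment suffices, and that better alignment can only help. We show that both expectations fail in the strongly regularized regime.

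Our contributions are as follows:

1. For general $k$ and general designs, we prove that the global minimizers of the WMLR objective are generically even in number. A wrong one exists even if the reference equals the true parameter.
2. For the symmetric Gaussian model, we show that the discriminator sees the parameter space folded exactly once, and we locate the fold.
3. We prove that randomly initialized GDA selects the solution on the side of the fold away from the reference. This gives a sharp threshold for recovery from $O(d)$ samples.
4. We show that adding the second moment of the response restores identification in the symmetric model.

### 1.1 Related Work

**Minimax Frameworks for Mixtures.** Log-density ratios were used as discriminators by Bai et al. (2019). Farnia et al. (2020) introduced the reference penalty for Gaussian mixtures. For two symmetric components, they proved uniqueness among models that are well separated along the reference. Theorem 3 of Diamandis et al. (2021), described above, is the analogue for MLR and the closest result to ours. Both works restrict the candidate solutions. We impose no such restriction, and we also determine the limit of the algorithm.

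**The EM Operator.** In the symmetric model, the map that we study is the population Expectation-Maximization (EM) update (Balakrishnan et al., 2017). Kwon et al. (2019) derived its planar form, equation (4) below, and proved global convergence of EM. Their fixed points orthogonal to $\beta^*$ already exhibit two models with the same update. Luo and Hashemi (2024) expressed the update through Bessel functions, a device that we also use, and computed its noiseless limit. These works fix the truth and vary the iterate. We fix the iterate and ask whether the update is injective in the truth.

**Identification from Scores.** Matching expected scores at an auxiliary parameter goes back to Gallant and Tauchen (1996). Komunjer (2012) used properness and Jacobian conditions to prove global identification, and Sentana (2024) studied inference when moment conditions have finitely many solutions. We use properness and the mod 2 degree (Milnor, 1965) to prove that identification must fail.

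### 1.2 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $r_\pm=\max(\pm r,0)$, and $K_j$ for the modified Bessel functions of the second kind. Constants $C,c>0$ may change from line to line.

## 2 Problem Formulation

Under the model $p_\beta$ with $\beta=(\beta_1,\dots,\beta_k)\in\mathbb R^{kd}$, we have $y=\beta_z^\top x+\epsilon$. Here $x\sim p_x$, $z$ is uniform on $\{1,\dots,k\}$, and $\epsilon\sim\mathcal N(0,\sigma^2)$, all independent. Both $p_x$ and $\sigma>0$ are known, and the data follow $p_{\beta^*}$. Define

$$\ell_\gamma(x,y)=\log\sum_{i=1}^k e^{-(y-\gamma_i^\top x)^2/2\sigma^2},\qquad U(\beta,\gamma)=\mathbb E_{p_\beta}[\ell_\gamma],$$

and $\Delta(\beta,\gamma)=U(\beta^*,\gamma)-U(\beta,\gamma)$. WMLR minimizes $\mathcal L(\beta)=\sup_{\gamma,\gamma'}L(\beta,\gamma,\gamma')$, where

$$L(\beta,\gamma,\gamma')=\Delta(\beta,\gamma)-\Delta(\beta,\gamma')-\frac\lambda2\left(\|\gamma-\tilde\gamma\|^2+\|\gamma'-\tilde\gamma\|^2\right).\tag{1}$$

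The factor $\lambda/2$ follows the appendix of Diamandis et al. (2021). The minimizers are governed by the map

$$M(\beta)=\nabla_\gamma U(\beta,\tilde\gamma).\tag{2}$$

**Definition 2.1.** A *ghost* of $\beta^*$ is a solution of $M(\beta)=M(\beta^*)$ that is not a relabeling of $\beta^*$.

**Proposition 1.** We have $\min\mathcal L=0$, and every global minimizer satisfies $M(\beta)=M(\beta^*)$. Conversely, suppose that $M(\beta)=M(\beta^*)$. Then $(\beta,\tilde\gamma,\tilde\gamma)$ is a stationary point of (1) for every $\lambda$. If $L(\beta,\cdot,\cdot)$ is concave, or if $\lambda$ exceeds a finite threshold depending on $\beta$, then this point is a Nash equilibrium and $\mathcal L(\beta)=0$.

*Proof.* See Appendix A. ∎

## 3 A Parity Theorem for WMLR

The system $M(\beta)=M(\beta^*)$ has as many equations as unknowns. At $\beta=\tilde\gamma$ its Jacobian is the Fisher information, so a good reference identifies the model locally. Globally, it does not.

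**Theorem 1.** Let $k\ge2$ and $d\ge2$. Assume that $x$ has a density, that $\mathbb E e^{c\|x\|^2}<\infty$ for some $c>0$, and that $\tilde\gamma_1,\dots,\tilde\gamma_k$ are distinct.

(a) For all $\beta^*$ outside a closed null set, the number of solutions of $M(\beta)=M(\beta^*)$, counted up to relabeling, is finite and even.

(b) Every $\beta^*$ with $\det DM(\beta^*)\ne0$ has a ghost. This includes $\beta^*=\tilde\gamma$.

*Proof.* See Appendix B. ∎

By Proposition 1, the concavity that makes (1) tractable also turns these ghosts into global minimizers. Since $M(\tilde\gamma)=0$, part (b) also has a consequence for likelihood methods: every mixture with distinct components is a stationary point of the population likelihood of some other mixture.

## 4 Convergence of WMLR in the Symmetric Model

We now take $x\sim\mathcal N(0,I_d)$ with $d\ge2$, and two components $\pm\beta$ with $\beta\in\mathbb R^d$. Following Diamandis et al. (2021), we use

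$$\ell_\gamma(x,y)=\log\cosh(y\gamma^\top x),\qquad\gamma\in\mathbb R^d.\tag{3}$$

Relabeling now means changing sign, and Proposition 1 still holds. Since $0\preceq\nabla_\gamma^2U\preceq(\sigma^2+3\|\beta\|^2)I$, the inner problem is concave once $\lambda\ge\sigma^2+3\max(\|\beta\|^2,\|\beta^*\|^2)$.

Choose coordinates with $\tilde\gamma=ge_1$, $g>0$. Write $\beta=(a,w)\in\mathbb R\times\mathbb R^{d-1}$ and $b=\|w\|$. Let $\theta\in[0^\circ,90^\circ]$ be the angle between the lines of $\beta$ and $\tilde\gamma$, and let $\theta^*$ be its value at $\beta^*\neq0$. By rotational symmetry,

$$M(\beta)=\bigl(A(a,b),\,B(a,b)\,w\bigr),\tag{4}$$

where $A$ is even in $a$ and $B$ is odd in $a$.

### 4.1 The Fold

**Theorem 2.** Let $g,\sigma>0$ be arbitrary. For each $m_1>A(0,0)$, the set $\{a,b\ge0:A=m_1\}$ is an arc from the $a$-axis to the $b$-axis. Along this arc:

(i) $\theta$ and $\|\beta\|$ strictly increase;

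(ii) $bB$ increases strictly from $0$ to a maximum $\varrho(m_1)$, and then decreases strictly to $0$;

(iii) the maximum occurs at an angle strictly between $42^\circ$ and $60^\circ$.

The maximizer depends smoothly on $m_1$, and $\varrho$ is increasing. The matrix $DM$ is singular exactly at these maximizers and on $\{a=0\}$.

*Proof.* See Appendix C. ∎

We say that $\beta\neq0$ is *inner*, on the *fold*, or *outer* according to whether $(|a|,b)$ lies before, at, or after the maximum on its arc. Theorem 2 lists all solutions of $M(\beta)=M(\beta^*)$:

- If $0<\theta^*<90^\circ$ and $\beta^*$ is off the fold, there is exactly one inner pair $\pm\beta_{\rm in}$ and one outer pair $\pm\beta_{\rm out}$. One pair is the truth and the other is its ghost.
- If $\beta^*$ is on the fold, the two pairs coincide.
- If $\theta^*\in\{0^\circ,90^\circ\}$, the solutions are one pair parallel to $\tilde\gamma$ and a whole sphere in $\tilde\gamma^\perp$.

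**Remark 1.** As $g\to0$, the matrix $DM/2g$ tends to $aI+e_1\beta^\top+\beta e_1^\top$. For $a>0$, its least eigenvalue is $\|\beta\|(2\cos\theta-1)$, so the bound $60^\circ$ is sharp. As $\|\beta\|\to\infty$ along a ray with $a>0$, $DM$ tends to $\mathbb E[\operatorname{sign}(x_1\beta^\top x)xx^\top]$, whose least eigenvalue is $1-2(\theta+\sin\theta)/\pi$. At high signal-to-noise ratio, the fold therefore approaches the root $\theta\approx47.65^\circ$ of $\theta+\sin\theta=\pi/2$.

### 4.2 Which Solution GDA Selects

Given $n$ independent samples, let $\widehat L$ be (1) with $U(\beta^*,\gamma)$ replaced by the sample mean $\widehat U(\gamma)$ of $\ell_\gamma$. Set

$$\widehat m=\nabla\widehat U(\tilde\gamma),\qquad H=\Bigl\|\frac1n\sum_{i=1}^n y_i^2x_ix_i^\top\Bigr\|.$$

We run simultaneous GDA on $\widehat L$ with the step sizes and initialization used in the experiments of Diamandis et al. (2021). The ascent step is $1/(2\lambda)$ and the descent step is $1/(20\lambda)$. The vectors $\beta^{(0)},\gamma^{(0)},\gamma'^{(0)}$ are independent $\mathcal N(0,I_d/d)$, drawn independently of the sample, $\tilde\gamma$ and $\lambda$.

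**Theorem 3.** Fix $\sigma$, $g$, $\|\beta^*\|$ and $\theta^*\in(0^\circ,90^\circ)$ such that $\beta^*$ is off the fold. Let $\tilde\gamma$ be independent of the sample. There are $C,c>0$, depending only on these four numbers, with the following property. If $d\ge3$, $n\ge Cd$ and $\lambda\ge C(1+H)$, then with probability at least $1-Ce^{-cd}$ the iterates $\beta^{(t)}$ converge to a point $\widehat\beta$ with

$$\min_\pm\|\widehat\beta\pm\beta_{\rm out}\|\le C\sqrt{d/n}.$$

*Proof.* See Appendix D. ∎

Thus WMLR recovers $\beta^*$ exactly when $\beta^*$ is outer. It succeeds if $60^\circ\le\theta^*<90^\circ$, and it converges to the ghost if $0<\theta^*\le42^\circ$. The next result treats nearly perfect references, which may depend on the data.

**Theorem 4.** Fix $\sigma,g,\|\beta^*\|,\delta>0$. There are $C,c>0$ such that the following holds for $d\ge3$, $n\ge Cd$ and any sample-dependent reference of norm $g$. With probability at least $1-Ce^{-cd}$, if $(1+H)\theta^*\le c$ and $\lambda\ge C(1+H)$, then

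$$|\cos\angle(\beta^{(t)},\beta^*)|\le\delta\qquad\text{for all }t\ge0.$$

*Proof.* See Appendix D. ∎

Diamandis et al. (2021) take $\tilde\gamma$ to be the top eigenvector of $\frac1n\sum_i y_i^2x_ix_i^\top$. This matrix has mean $(\sigma^2+\|\beta^*\|^2)I+2\beta^*\beta^{*\top}$. Their reference therefore meets the angle condition of Theorem 4 once the matrix is within a small constant of its mean.

**Remark 2.** (Scope) The GDA guarantee of Diamandis et al. (2021, Theorem 2) requires $\lambda>2\max_i\|x_i\|^2$, which is of order at least $d$. Truncating $y_i^2$ at $\sqrt d$ shows that $H=O_P(\sqrt d)$ for $n\ge d$. In high dimension, their condition on $\lambda$ thus implies ours. Their experiments use $\lambda\le2$ and $d=128$. Our constants are not explicit and depend on the signal-to-noise ratio, so we make no claim about those runs. Their Theorem 3 is not contradicted either, because outer points violate its sign condition.

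### 4.3 Removing the Ghost

The federated version of WMLR has the same iterates as the centralized one, so Theorems 3 and 4 apply to it. By Theorem 2(i), however, the truth and its ghost have different norms. It therefore suffices for the server to collect $\widehat m$ and $\widehat v=\frac1n\sum_i y_i^2$, which takes one round and $d+1$ numbers per agent.

**Proposition 2.** Fix $\sigma,g,\|\beta^*\|>0$ and $\theta^*\in[0^\circ,90^\circ)$. Let $\tilde\gamma$ be independent of the sample, and let $\check\beta$ minimize

$$\|M(\beta)-\widehat m\|^2+(\|\beta\|^2+\sigma^2-\widehat v)^2.$$

For $n\ge d$, with probability at least $1-Ce^{-cd}$, we have $\min_\pm\|\check\beta\pm\beta^*\|\le C\sqrt{d/n}$. The constants depend only on the four fixed numbers.

*Proof.* See Appendix E. ∎

By (4), this minimization can be carried out in the plane spanned by $\tilde\gamma$ and $\widehat m$.

## References

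- Attouch, H., Bolte, J., and Svaiter, B. F. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 2013.
- Bai, Y., Ma, T., and Risteski, A. Approximability of discriminators implies diversity in GANs. *ICLR*, 2019.
- Balakrishnan, S., Wainwright, M. J., and Yu, B. Statistical guarantees for the EM algorithm. *Annals of Statistics*, 2017.
- Diamandis, T., Eldar, Y. C., Fallah, A., Farnia, F., and Ozdaglar, A. A Wasserstein minimax framework for mixed linear regression. *ICML*, 2021.
- Farnia, F., Wang, W., Das, S., and Jadbabaie, A. GAT-GMM: Generative adversarial training for Gaussian mixture models. arXiv:2006.10293, 2020.
- Gallant, A. R. and Tauchen, G. Which moments to match? *Econometric Theory*, 1996.
- Komunjer, I. Global identification in nonlinear models with moment restrictions. *Econometric Theory*, 2012.
- Kwon, J., Qian, W., Caramanis, C., Chen, Y., and Davis, D. Global convergence of the EM algorithm for mixtures of two component linear regression. *COLT*, 2019.
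- Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., and Recht, B. First-order methods almost always avoid saddle points. arXiv:1710.07406, 2017.
- Luo, Z. and Hashemi, A. Unveiling the cycloid trajectory of EM iterations in mixed linear regression. *ICML*, 2024.
- Milnor, J. *Topology from the Differentiable Viewpoint*. 1965.
- Sentana, E. Finite underidentification. CEMFI working paper, revised 2024.

# Appendix

## A Proof of Proposition 1

We have $L(\cdot,\tilde\gamma,\tilde\gamma)\equiv0$, so $\mathcal L\ge0=\mathcal L(\beta^*)$. At $(\beta,\tilde\gamma,\tilde\gamma)$, the gradient of $L$ in $\beta$ vanishes, and its gradients in $\gamma,\gamma'$ are $\pm(M(\beta^*)-M(\beta))$. This proves every claim except the one about large $\lambda$.

The function $\ell_\gamma+y^2/2\sigma^2$, or $\ell_\gamma$ itself in case (3), is $C\|\gamma\|\|x\|$-Lipschitz in $y$. Since the two laws share their $x$-marginal, $|\Delta(\beta,\gamma)|\le C(1+\|\gamma\|)$. If $M(\beta)=M(\beta^*)$, this bound and Taylor's theorem give

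$$|\Delta(\beta,\gamma)-\Delta(\beta,\tilde\gamma)|\le C'\|\gamma-\tilde\gamma\|^2\quad\text{for all }\gamma.$$

Hence $\mathcal L(\beta)=0$ for $\lambda\ge2C'$. ∎

## B Proof of Theorem 1

Let $\pi_i(x,y)$ be the posterior label probabilities under $p_{\tilde\gamma}$. Then $M(\beta)=\mathbb E_{p_\beta}[S]$, where $S_i=\sigma^{-2}\pi_i\,(y-\tilde\gamma_i^\top x)\,x$.

**The map is proper and not onto.** Let $\bar\gamma$ be the mean of the $\tilde\gamma_i$. Put $u_i=(\tilde\gamma_i-\bar\gamma)^\top x$ and $y'=y-\bar\gamma^\top x$, so that $\pi_i\propto\exp((y'u_i-u_i^2/2)/\sigma^2)$. A softmax average of $k$ numbers at temperature $\sigma^2$ is at least their maximum minus $\sigma^2\log k$. Therefore

$$\sigma^2\sum_i(\tilde\gamma_i-\bar\gamma)^\top S_i=\sum_i\pi_i(y'u_i-u_i^2)\ge\max_i y'u_i-\max_iu_i^2-\sigma^2\log k.$$

Since $\sum_iu_i=0$, we have $\max_iy'u_i\ge|y'|\max_i|u_i|/k$. Since $x$ has a density, $v\mapsto\mathbb E[|v^\top x|\max_i|u_i|]$ is a norm. Taking expectations gives

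$$\sum_i(\tilde\gamma_i-\bar\gamma)^\top M_i(\beta)\ge c\|\beta\|-C.$$

Thus $M$ is proper, and its image lies in a half-space.

**The Jacobian is almost everywhere nonsingular.** Write $M$ as an integral of $S$ against Gaussian densities in $y$. Giving $\beta_j$ an imaginary part $v$ multiplies the modulus of its density by $e^{(v^\top x)^2/2\sigma^2}$. For small $v$ the integral still converges locally uniformly, so $M$ is real analytic.

Next, $DM(\tilde\gamma)=\mathbb E_{p_{\tilde\gamma}}[SS^\top]$. If $(v_i)$ lies in its kernel, then for almost every $x$ and all $y$,

$$\sum_i(v_i^\top x)(y-\tilde\gamma_i^\top x)e^{-(y-\tilde\gamma_i^\top x)^2/2\sigma^2}=0.$$

The means $\tilde\gamma_i^\top x$ are almost surely distinct, so these $k$ functions of $y$ are linearly independent. Hence every $v_i$ is zero. The analytic function $\det DM$ is therefore nonzero at $\tilde\gamma$, and so almost everywhere.

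**Parity.** Let $\mathcal D$ be the set of $\beta$ with two equal components. It is a finite union of subspaces of codimension $d\ge2$. The set $\mathcal Y=\mathbb R^{kd}\setminus M(\mathcal D)$ is open by properness. It is connected, because by transversality a generic path misses $M(\mathcal D)$.

The symmetric group $\mathfrak S_k$ acts freely on $M^{-1}(\mathcal Y)$. Hence $M$ induces a proper smooth map $M^{-1}(\mathcal Y)/\mathfrak S_k\to\mathcal Y$ between manifolds of equal dimension without boundary. Join two regular values by an arc in $\mathcal Y$ transverse to this map. The preimage of the arc is a compact one-manifold, which has an even number of boundary points. So all regular values have finite fibers of the same parity. A point outside the image has an empty fiber, and the parity is therefore even.

The union $\mathcal Z$ of $M(\mathcal D)$ and the critical values is closed, and it is null by Sard's theorem. Since $M$ is almost everywhere a local diffeomorphism, $M^{-1}(\mathcal Z)$ is closed and null. This proves (a).

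For (b), suppose that $\det DM(\beta^*)\neq0$ and that $\beta^*$ has no ghost. By properness and the inverse function theorem, every value near $M(\beta^*)$ has exactly one preimage up to relabeling. Such a value can be chosen outside $\mathcal Z$, which is a contradiction. ∎

## C Proof of Theorem 2

Since (3) is even in $y$, we may take $y=\beta^\top x+\epsilon$. Let $Z=gx_1y$ and $h(z)=(z\tanh z)'$. Differentiation and Gaussian integration by parts give

$$M=\mathbb E[xy\tanh Z],\qquad DM=\mathbb E[h(Z)xx^\top],\qquad B=\mathbb E[h(Z)].$$

Assume that $a\ge0$ and $w=be_2$. Then $DM=J\oplus BI_{d-2}$, where the symmetric $2\times2$ matrix $J$ is the Jacobian of $(a,b)\mapsto(A,bB)$.

The function $h(z)=\tanh z+z\operatorname{sech}^2z$ is odd. On $z>0$ it has the following properties.

- **(h1)** $h(z)/z$ is positive and strictly decreasing.
- **(h2)** $zh'(z)=(z^2\operatorname{sech}^2z)'$.
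- **(h3)** $h(z)\le1.2\,h(z')$ for $z\le z'$. Indeed, $h$ increases up to the root $z_*<1.2$ of $z\tanh z=1$, where $h(z_*)=z_*$, and then decreases to $1$.
- **(h4)** $(zh)'=(1-2z^2\operatorname{sech}^2z)\tanh z+3z\operatorname{sech}^2z>0$, because $\cosh z\ge\sqrt2z$.

Let $\rho=a/\sqrt{a^2+b^2+\sigma^2}$ and $\nu=b^2/(b^2+\sigma^2)$. Define

$$u=\frac{x_1}{\sqrt{1-\rho^2}},\qquad v=\frac y{\sqrt{b^2+\sigma^2}},\qquad x'=v-\rho u.$$

Then $Z=\tau uv$ for some $\tau>0$. Also $x_2=\sqrt\nu\,x'+\sqrt{1-\nu}\,\xi$, where $x_1,x',\xi$ are independent standard normals. The pair $(u,v)$ is exchangeable, with density proportional to $e^{-(u^2+v^2)/2+\rho uv}$. Substituting $uv=z$ and $u^2=|z|e^s$ gives

$$\mathbb E[f(uv)u^{2j}]=\mathbb E[f(uv)v^{2j}]=c_\rho\int_{\mathbb R}f(z)e^{\rho z}|z|^jK_j(|z|)\,dz,\tag{5}$$

where $c_\rho>0$ does not depend on $j$. For $a>0$, this is positive whenever $f$ is odd and positive on $z>0$. In particular, $B>0$ and $J_{11}>0$ for $a>0$.

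We abbreviate $\mathsf c=\cosh\rho z$ and $\mathsf s=\sinh\rho z$. We use the identities $K_0'=-K_1$, $K_1'=-K_0-K_1/z$ and $K_2=K_0+2K_1/z$.

**Lemma 1.** The function $\mu(z)=z(K_1/K_0-1)$ is increasing, lies in $(0,\frac12)$, and satisfies $2\mu-1\ge-\mu^2/z$.

*Proof.* Substitute $r=z(\cosh s-1)$ in $K_j(z)=\int_0^\infty e^{-z\cosh s}\cosh(js)\,ds$. This shows that $\mu(z)$ is the mean of the density proportional to $e^{-r}(r(r+2z))^{-1/2}$ on $r>0$. These densities increase strictly with $z$ in likelihood ratio order, and tend to a Gamma law with mean $\frac12$. The last claim follows from $\mu'=2\mu-1+\mu^2/z$. ∎

The derivative $h'$ changes sign. The next lemma shows that the averages we need are still positive.

**Lemma 2.** We have $\mathbb E[h'(Z)P]>0$ for $P=u^2$, $(u^2-v^2)^2$, $(u-v)^2$ and $(u-v)^4$. If $\rho\le\frac34$, this also holds for $P=u^4$.

*Proof.* By (5), each expectation is a positive multiple of $\int_0^\infty h'(\tau z)\,z\,q(z)\,dz$, with $q$ as listed below. Each $q$ is $O(1/z)$ at zero and decays at infinity. By (h2), the integral equals $-\int_0^\infty z^2\operatorname{sech}^2(\tau z)\,q'(z)\,dz$. It thus suffices to show that $q'<0$. We use $\mathsf s<\mathsf c$, and $0<K_1-K_0<K_1/2z$ from Lemma 1.

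For $u^2$ and $(u^2-v^2)^2$, we have $q=\mathsf cK_1$ and $q'<\mathsf c(K_1-K_0-K_1/z)<0$.

For $(u-v)^2$, we have $q=\mathsf cK_1-\mathsf sK_0$ and

$$q'=(1+\rho)(\mathsf sK_1-\mathsf cK_0)-\mathsf cK_1/z<\mathsf c\,[2(K_1-K_0)-K_1/z]<0.$$

For $(u-v)^4$, we have $q=\mathsf c(2zK_0+K_1)-2\mathsf szK_1$ and

$$q'=\mathsf s\,[2(1+\rho)zK_0+\rho K_1]-\mathsf c\,[2(1+\rho)zK_1-K_0+K_1/z].$$

By Lemma 1,

$$\frac{-q'}{\mathsf cK_0}>(1+\rho)(2\mu-1)+\frac{1-\rho\mu}z\ge\frac{1-\rho\mu-(1+\rho)\mu^2}z>0.$$

For $u^4$, we have $q=\mathsf czK_2$ and $q'=\rho\mathsf szK_2-\mathsf c(zK_1+K_2)$. Since $K_2\le(1+2/z)K_1$,

$$\frac{-q'}{\mathsf cK_2}\ge\frac{z^2}{z+2}+1-\frac{3z}4=\frac{z^2-2z+8}{4(z+2)}>0.\qquad∎$$

**Lemma 3.** Let $a>0$. If $\theta\le42^\circ$, then $J\succ0$. If $\theta\ge60^\circ$, then $\det J<0$.

*Proof.* For a unit vector $e\in\mathbb R^2$, write $\zeta=e^\top(x_1,x_2)=\alpha u+\alpha'v+\omega\xi$. For odd $f$, (5) gives $\mathbb E[f(uv)\zeta^2]=\int_0^\infty fQ$, where

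$$Q=2c_\rho\,\mathsf sK_0\left[(\alpha^2+\alpha'^2)(z+\mu)+2\alpha\alpha'z\coth\rho z+\omega^2\right].$$

The derivative of $z\coth\rho z$ lies in $(0,1)$, and $z\coth\rho z-z\to0$. By Lemma 1, the bracket is nondecreasing and eventually positive. So there is $z_0\in[0,\infty)$ with $Q\le0$ before $z_0$ and $Q\ge0$ after it. Note that $e^\top Je=\int_0^\infty h(\tau z)Q$.

Suppose that $\theta\ge60^\circ$, and take $e$ parallel to $\beta/\|\beta\|-e_1$. Then

$$\mathbb E[Z\zeta^2]=g\,e^\top(aI+e_1\beta^\top+\beta e_1^\top)e=g\|\beta\|(2\cos\theta-1)\le0.$$

Thus $\int zQ\le0$, which forces $z_0>0$. By (h1), $e^\top Je<z_0^{-1}h(\tau z_0)\int zQ\le0$. Since $J_{11}>0$, we get $\det J<0$.

Now suppose that $\theta\le42^\circ$, and let $e$ be arbitrary. By (h3), it suffices to prove $\int Q_+>1.2\int Q_-$. Write $Q=Q_1-Q_2$, where $Q_1$ is the contribution of the event $\mathcal G=\{x_1\beta^\top x>0\}$. Given $x$, the variable $Z$ is Gaussian, and its mean has the sign of $x_1\beta^\top x$. Hence $Q_1,Q_2\ge0$ and $Q_-\le Q_2$. It follows that

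$$\int(Q_+-1.2\,Q_-)\ge\int(Q_1-1.2\,Q_2)=\mathbb E\left[\zeta^2(\mathbf 1_{\mathcal G}-1.2\cdot\mathbf 1_{\mathcal G^c})\,\mathbb P(|\epsilon|<|\beta^\top x|\mid x)\right].$$

Let $\psi\in(0,\pi)$ be the angle of $(x_1,x_2)$ from the line $\beta^\perp$, oriented so that $\mathcal G^c$ is $\{\psi>\pi-\theta\}$. After integrating out the radius, the last factor becomes a positive increasing function of $\sin\psi$. Such a function is a mixture of indicators of intervals $(\psi_0,\pi-\psi_0)$, so we may treat one interval at a time.

If $\psi_0\ge\theta$, the interval misses $\mathcal G^c$ and contributes positively. Otherwise, note that the integral of a translate of $2\cos^2$ over an interval of length $l\le\pi$ lies within $\sin l$ of $l$. The contribution is therefore at least a positive multiple of

$$\pi-\theta-\psi_0-\sin(\theta+\psi_0)-1.2\,[\theta-\psi_0+\sin(\theta-\psi_0)].$$

This increases with $\psi_0$. At $\psi_0=0$ it equals $\pi-2.2(\theta+\sin\theta)>\pi-3.09>0$. ∎

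**Signs of the Jacobian.** Integration by parts and Lemma 2 give

$$J_{12}=b\,\partial_aB,\qquad\partial_aB=g\,\mathbb E[h'(Z)x_1^2]>0.\tag{6}$$

Let $a>0$, $X=\mathbb E[h(Z)u^2]>0$ and $Y=\mathbb E[h(Z)uv]>0$. The variable $Z$ is a quadratic form in $(x_1,x')$, and $x_1^2+x'^2=u^2+v^2-2\rho uv$. Integration by parts, (h4) and (5) give

$$2(X-\rho Y)=\mathbb E[h(Z)(x_1^2+x'^2)]=2\,\mathbb E[h(Z)+Zh'(Z)]>0.$$

Substituting the expressions for $x_1$ and $x_2$, we obtain for $a,b>0$

$$\operatorname{tr}J=2\nu(X-\rho Y)+(1-\nu)(J_{11}+B)>0,\qquad bJ_{11}-aJ_{12}=b(X-\rho Y)>0.\tag{7}$$

**The arcs.** In the quadrant, $A=\mathbb E[Z\tanh Z]/g$ increases strictly in each variable and tends to infinity. Each level set is thus a graph $a(b)$ joining the axes. Along it,

$$a'=-J_{12}/J_{11},\qquad(bB)'=\det J/J_{11}.$$

Claim (i) follows from (6) and (7). The function $bB$ vanishes at both ends of the arc and is positive in between. To prove (ii), we show that each of its critical points is a nondegenerate maximum.

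At a critical point, $J$ is singular. Lemma 3 gives $42^\circ<\theta<60^\circ$, which proves (iii) and implies $\rho\le\cos42^\circ<\frac34$. Let $e$ span the kernel of $J$. Its second coordinate is nonzero because $J_{11}>0$. Choose the positive value of that coordinate for which

$$\zeta=e^\top(x_1,x_2)=v-(1+r)u+\omega\xi$$

with some $r,\omega\in\mathbb R$. From $\mathbb E[h(Z)u\zeta]=0$ we get $Y=(1+r)X$, so $1+r>0$. From $\mathbb E[h(Z)\zeta^2]=0$ we then get $((1+r)^2-1)X=\omega^2B\ge0$. Hence $r\ge0$.

Parametrize the arc with velocity $e$ at this point. Since $A$ is constant and $e^\top J=0$, the second derivative of $bB$ has the sign of $e^\top D^2M[e,e]=g\,\mathbb E[h'(Z)x_1\zeta^3]$. With $D=u-v$,

$$-\mathbb E[h'(Z)u\zeta^3]=\mathbb E[h'(Z)u(D+ru)^3]+3\omega^2\,\mathbb E[h'(Z)u(D+ru)].$$

Expand in powers of $r$ and symmetrize in $(u,v)$. With $\Sigma=u+v$, the terms $uD$, $uD^3$, $u^2D^2$ and $u^3D$ become

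$$\tfrac12D^2,\qquad\tfrac12D^4,\qquad\tfrac14(D^4+D^2\Sigma^2),\qquad\tfrac18(D^4+3D^2\Sigma^2).$$

The remaining terms are $u^2$ and $u^4$. All coefficients are nonnegative, and that of $D^4$ is positive. By Lemma 2, the second derivative is negative.

The critical point is therefore unique, and it is smooth in $m_1$ by the implicit function theorem. Moreover, $\varrho'=J_{12}/J_{11}>0$. For $a>0$, we have shown that $DM$ is singular only at this point. On $\{a=0\}$, parity in $a$ gives

$$DM=\partial_aB\,(e_1w^\top+we_1^\top).\tag{8}$$

This matrix has rank at most two, so it is singular for $d\ge3$. When $d=2$, it is singular only at the origin, and the assertion about $\{a=0\}$ in Theorem 2 is to be read with this exception, which plays no role below. ∎

## D Proof of Theorems 3 and 4

We first construct a trapping region for a limiting gradient flow. We then show that GDA follows this flow, and finally identify its limit.

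### D.1 A trapping region

Let $m=(m_1,m_\perp)$ satisfy $m_1>A(0,0)$ and $\|m_\perp\|<\varrho(m_1)$. Let $\phi_s$ be the flow of $\dot\beta=-\nabla R$, where $R=\frac12\|M-m\|^2$. Let $\mathcal E$ be the set of unit vectors orthogonal to $e_1$ and $m_\perp$.

The set $\mathcal O$ of outer points is open, and its boundary consists of the fold and the origin. On $\mathcal O$, put $\chi=w^\top m_\perp/b$ and

$$V=(m_1-A)_+^2+(b|B|-|\chi|)_+^2,\qquad W=\max\{V,\;2R-\|m_\perp\|^2\}.$$

Define $N_\varepsilon=\{\beta\in\mathcal O:W\le\varepsilon^2\}$.

**Lemma 4.** For all small $\varepsilon>0$, the set $N_\varepsilon$ is compact and forward invariant, and $\phi_T(N_\varepsilon\cup\mathcal E)\subset N_{\varepsilon/2}$ for some $T>0$.

*Proof.* We first show that $W$ does not increase along the flow in $\mathcal O$. Where $a\chi\le0$, we have $B\chi\le0$, so

$$2R-\|m_\perp\|^2=(A-m_1)^2+b^2B^2-2bB\chi\ge V.$$

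There $W=2R-\|m_\perp\|^2$. Since $R$ never increases and $W$ is continuous, it remains to show $\dot V\le0$ where $a\chi>0$.

By symmetry, take $a,\chi>0$. With $r=(A-m_1,\;bB-\chi)$, the flow reads

$$(\dot a,\dot b)=-Jr,\qquad\dot\chi=\frac Bb(\|m_\perp\|^2-\chi^2)\ge0,\qquad\dot r=-J^2r-(0,\dot\chi).$$

Let $\bar r=(-r_{1-},r_{2+})$, so that $V=\|\bar r\|^2$. By (6) and (7), $(J^2)_{12}=J_{12}\operatorname{tr}J>0$. Therefore

$$\tfrac12\dot V=\bar r^\top\dot r=-\|J\bar r\|^2-(J^2)_{12}(r_{1-}r_{2-}+r_{1+}r_{2+})-r_{2+}\dot\chi\le0.$$

For small $\varepsilon$, every point of $N_\varepsilon$ satisfies $A\ge m_1-\varepsilon>A(0,0)$ and

$$b|B|\le\|m_\perp\|+\varepsilon<\varrho(m_1-\varepsilon)\le\varrho(A).$$

So the closure of $N_\varepsilon$ misses the origin and the fold. It is bounded because $R$ is bounded on it. Hence $N_\varepsilon$ is compact, and it is invariant by the monotonicity of $W$.

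By Theorem 2 and (8), the critical points of $R$ in $\mathcal O$ are the outer solutions of $M=m$ and the points of

$$\mathcal S=\{a=0,\ A=m_1,\ w\perp m_\perp\}.$$

At all of them $W=0$. Thus $W\circ\phi_s$ decreases to zero on $N_\varepsilon$, uniformly by Dini's theorem. Finally, on the ray through a point of $\mathcal E$, (8) gives $\nabla R=\partial_aB\,(A-m_1)\,w$. The flow moves along this ray and converges to $\mathcal S$. ∎

All these objects respect rotations fixing $e_1$ and $m_\perp$, and each flow line lies in a three-dimensional subspace. Hence $T$, and the distance from $N_{\varepsilon/2}$ to the complement of $N_\varepsilon$, do not depend on $d$.

If $m_\perp\ne0$, the Hessian of $R$ at a point of $\mathcal S$, restricted to $\operatorname{span}(e_1,m_\perp)$, is

$$\begin{pmatrix}b^2(\partial_aB)^2&-\|m_\perp\|\partial_aB\\-\|m_\perp\|\partial_aB&0\end{pmatrix}.\tag{9}$$

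This matrix has a negative eigenvalue.

### D.2 GDA follows the flow

Fix $\varepsilon$ as in Lemma 4, and let $\kappa=(1+H)/\lambda$. Suppose that, for a sufficiently small constant $\varepsilon'$,

$$\kappa\le\varepsilon',\quad\|\widehat m-m\|\le\varepsilon',\quad\operatorname{dist}(\beta^{(0)},\mathcal E)\le\varepsilon',\quad\|\gamma^{(0)}\|,\|\gamma'^{(0)}\|\le2.\tag{10}$$

We have $\|\nabla^2\widehat U\|\le H$ everywhere. On bounded sets, the derivatives of $U$ up to order four are bounded independently of $d$, since directional derivatives are controlled by moments of finitely many Gaussians. Also $\|\nabla_\beta\nabla_\gamma U\|\le1.2$ everywhere.

Put $p=\lambda(\gamma-\tilde\gamma)$, $q=\lambda(\tilde\gamma-\gamma')$, $\widehat r=M(\beta)-\widehat m$ and $\eta=1/(10\lambda^2)$. Fix a ball containing the unit neighborhood of all flow lines from $N_\varepsilon\cup\mathcal E$. While $\beta$ stays in this ball, a GDA step is

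$$p^+=\tfrac12(p-\widehat r)+O(\kappa\|p\|),\qquad q^+=\tfrac12(q-\widehat r)+O(\kappa\|q\|),$$

$$\beta^+=\beta+\frac\eta2\left[DM(\beta)+O\Bigl(\frac{\|p\|+\|q\|}\lambda\Bigr)\right](p+q).\tag{11}$$

The bracket is an average of $\nabla_\beta\nabla_\gamma U$, so its norm is at most $1.2$. The error $E_t=\|p+\widehat r\|+\|q+\widehat r\|$ therefore satisfies $E_0\le C\lambda$ and $E_{t+1}\le\frac23E_t+C\kappa$. Hence $E_t\le C\lambda(2/3)^t+C\kappa$, and

$$\beta^{(t+1)}=\beta^{(t)}-\eta\nabla R(\beta^{(t)})+O\bigl(\eta\varepsilon'+\lambda^{-1}(2/3)^t\bigr).$$

By Grönwall's inequality, over a block of $\lceil T/\eta\rceil$ steps the iterates stay within $C\varepsilon'$ of the flow. Lemma 4 and induction show that every block ends in $N_\varepsilon$. Consequently, **all iterates stay within $C\varepsilon'$ of the flow lines from $N_\varepsilon\cup\mathcal E$.**

For a fixed $\gamma$ and a unit vector $e$, the variable $(e^\top x)y\tanh(y\gamma^\top x)$ is sub-exponential. Bernstein's inequality and a net argument give, for $n\ge d$,

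$$\|\nabla\widehat U(\gamma)-\nabla_\gamma U(\beta^*,\gamma)\|\le C\sqrt{d/n}\tag{12}$$

with probability at least $1-2e^{-d}$. The conditions on the initialization in (10) hold with probability at least $1-Ce^{-cd}$.

### D.3 Proof of Theorem 4

Take $m=M(\|\beta^*\|e_1)$, so that $m_\perp=0$. Apply (12) at the deterministic vectors $\pm g\beta^*/\|\beta^*\|$. Since $\nabla\widehat U$ is $H$-Lipschitz,

$$\|\widehat m-m\|\le C\sqrt{d/n}+C(1+H)\theta^*.$$

Hence (10) holds under the hypotheses of the theorem.

In this case $W=2R$, so $N_\varepsilon$ shrinks to $\mathcal S$ as $\varepsilon\to0$. The set $\mathcal S$ and the flow lines from $\mathcal E$ lie in $\tilde\gamma^\perp$ and are bounded away from the origin. The claim follows from Section D.2 by taking $\varepsilon$, then $\varepsilon'$, then $c$ small. ∎

### D.4 Proof of Theorem 3

Take $m=M(\beta^*)$, so that $0<\|m_\perp\|<\varrho(m_1)$. By (12), condition (10) holds with the stated probability. The iterates are then bounded.

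**The iterates converge.** Let $F$ and $G$ be the gradients of $\widehat L$ in $\beta$ and in $\Gamma=(\gamma,\gamma')$. The Hessian blocks $\widehat L_{\beta\beta}$ and $\widehat L_{\beta\Gamma}$ are $O(1)$, and $\widehat L_{\Gamma\Gamma}=-\lambda(I+O(\kappa))$. Thus

$$\widehat L^+-\widehat L\le-\frac{\|F\|^2}{20\lambda}+\frac{\|G\|^2}{2\lambda}+\frac{C(\|F\|^2+\|G\|^2)}{\lambda^2},\qquad\|G^+\|^2\le\frac{\|G\|^2}3+\frac{C\|F\|^2}{\lambda^2}.$$

So $\Psi=\widehat L+\|G\|^2/\lambda$ decreases by at least $(\|F\|^2+\|G\|^2)/(40\lambda)$ per step. Also $\|\nabla\Psi\|\le C(\|F\|+\|G\|)$.

We apply Theorem 2.9 of Attouch et al. (2013) in the following form. A bounded sequence converges if a smooth function decreases by at least a fixed multiple of the squared step length, has gradient at the new point bounded by a fixed multiple of the step length, and is analytic near a cluster point.

The first two conditions follow from the bounds above. At cluster points, $\gamma$ and $\gamma'$ are within $O(1/\lambda)$ of $\tilde\gamma\ne0$. There $U$ is analytic, since it is an integral against a nondegenerate bivariate Gaussian density whose covariance is polynomial in $(\beta,\gamma)$. The function $\widehat U$ is analytic everywhere.

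The iterates therefore converge to a stationary point of $\widehat L$. By Section D.2, it satisfies

$$\widehat\beta\in N_\varepsilon,\qquad p,q=-\widehat r+O(\kappa),\qquad\|\nabla R(\widehat\beta)\|=O(\varepsilon').$$

For small $\varepsilon'$, the point $\widehat\beta$ thus lies in any prescribed neighborhood of $\mathcal S\cup\{\pm\beta_{\rm out}\}$, uniformly in $d$.

**The limit is almost surely not near $\mathcal S$.** By a Schur complement, the Jacobian of the GDA map has an eigenvalue $1+z$ with $z>0$ whenever the symmetric matrix

$$P(z)=20\lambda zI+\widehat L_{\beta\beta}+\widehat L_{\beta\Gamma}(2\lambda zI-\widehat L_{\Gamma\Gamma})^{-1}\widehat L_{\Gamma\beta}$$

is singular. At the limit, Taylor expansion around $\tilde\gamma$ gives

$$\lambda P(0)=2\sum_i\widehat r_i\nabla^2M_i+2(DM)^2+O(\kappa)=2\nabla^2R+O(\varepsilon').$$

Near $\mathcal S$, this has a negative eigenvalue by (9). Since $P(z)\succ0$ for large $z$, some $P(z)$ with $z>0$ is singular.

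For a $C^1$ map with nonsingular Jacobian, the initial points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2017, Theorem 2). The proof is local and needs nonsingularity only on an open set containing the orbits. On such a set, our Jacobian is $\operatorname{diag}(I,\frac12I)+O(\kappa)$. Given the sample, the initialization has a density, so a limit near $\mathcal S$ has probability zero.

**The limit is close to $\pm\beta_{\rm out}$.** Near these points, the bracket in (11) is invertible. Hence $p+q=0$, that is, $\gamma=\gamma'$. Adding the stationarity equations for $\gamma$ and $\gamma'$ gives $\gamma=\gamma'=\tilde\gamma$, and so $M(\widehat\beta)=\widehat m$. The inverse function theorem and (12) complete the proof. ∎

## E Proof of Proposition 2

Let $\bar M(\beta)=(M(\beta),\|\beta\|^2+\sigma^2)$. By Theorem 2(i), the values of $A$ and $\|\beta\|$ determine $(|a|,b)$. Since $B\ne0$ at $\beta^*$, the only solutions of $\bar M(\beta)=\bar M(\beta^*)$ are $\pm\beta^*$.

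The derivative $D\bar M(\beta^*)$ is injective. Off the fold, $DM(\beta^*)$ is already invertible. On the fold, its kernel is tangent to the arc, and $\|\beta\|^2$ has nonzero derivative along the arc by (7). Since $\bar M$ grows quadratically, compactness gives

$$\|\bar M(\beta)-\bar M(\beta^*)\|\ge c\min_\pm\|\beta\pm\beta^*\|\quad\text{for all }\beta.$$

The constant does not depend on $d$, because $\beta,\beta^*,\tilde\gamma$ span at most three dimensions.

By the definition of $\check\beta$, we have $\|\bar M(\check\beta)-\bar M(\beta^*)\|\le2\|(\widehat m,\widehat v)-\bar M(\beta^*)\|$. By (12) and Bernstein's inequality for $\widehat v$, the right side is at most $C\sqrt{d/n}$ with the stated probability. ∎
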